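# Minimax local estimation of the Pickands dependence function of tail dependent variables under independent cellwise contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $d$-variate response with a conditional extreme value copula and unknown continuous margins, whose $j$th coordinate is replaced by an outlier with unknown probability $\varepsilon_j<1$. Given the covariate, the replacement indicators, the outlier vector and the response are mutually independent, and the law of the outlier vector is arbitrary. We assume that the joint tail dependence coefficient and the probability of a clean row are bounded away from zero. We also assume that the clean model and the $\varepsilon_j$ are $\eta$-Hölder, $\eta\le1$, in a $p$-dimensional covariate whose density is locally bounded above and below. For fixed $d$, the minimax sup-norm risk for the conditional Pickands dependence function is then of order $n^{-\eta/(2\eta+p)}+\varepsilon_1\cdots\varepsilon_d$, and the margins can be estimated with the same accuracy. The second term disappears if the outlier law is also Hölder and splits into two independent groups. The main step is to show that one joint cumulant, known only up to a factor, determines the copula and all the margins in a Lipschitz way.

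*Key words and phrases.* Conditional Pickands dependence function, cellwise outliers, identifiability, minimax rate.

## 1. Introduction

Joint extremes of several variables, such as concentrations of air pollutants, are commonly described by an extreme value copula. In dimension $d\ge2$, this is a copula of the form
$$C_A(u)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\},\qquad \ell(z)=\mathbb E\max_j z_jW_j,$$
where $W_1,\dots,W_d$ are nonnegative random variables with mean one. The restriction $A$ of $\ell$ to the unit simplex is the dependence function of Pickands (1981); see Gudendorf and Segers (2010). The joint tail dependence coefficient is $\chi(A):=\mathbb E\min_jW_j$. It is positive in the Hüsler–Reiss, extremal $t$ and Dirichlet models, and in the logistic model except at independence. For $d=2$, it vanishes only at independence.

Let $X\in\mathbb R^p$ be a covariate. We suppose that, given $X=x$, the clean response $Y^\circ$ has distribution function
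$$G(y|x)=C_{A(\cdot|x)}\big(F_1(y_1|x),\dots,F_d(y_d|x)\big),\tag{1.1}$$
with continuous margins. For $d=2$, Escobar-Bach, Goegebeur and Guillou (2018) proposed a robust local estimator of $A(\cdot|x_0)$ based on the density power divergence. They proved its weak convergence for uncontaminated data and assessed its robustness by simulation. Their results suggest that the bias is reduced but not removed. In one setting of their Table 1, the coverage of the most robust 90% interval falls from 0.79 to 0.51 as the sample size grows from 1000 to 5000.

This raises the question of whether outliers can be separated from genuine extremes when the margins are unknown. If a fraction $\varepsilon$ of the rows is arbitrary, an error of order $\varepsilon$ is unavoidable. But different pollutants are measured by different instruments, and a faulty instrument spoils only its own reading. The standard model for this situation is the independent cellwise model of Alqallaf et al. (2009),
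$$(1-B_j)Y_j^\circ+B_jO_j,\qquad j=1,\dots,d.\tag{1.2}$$
Given $X=x$, the variables $B_1,\dots,B_d$ and the vectors $Y^\circ$ and $O$ are mutually independent, $B_j$ is Bernoulli with parameter $\varepsilon_j(x)$, and $O$ has an arbitrary distribution function $Q(\cdot|x)$. Write $H^c(\cdot|x)$ for the distribution function of (1.2). To allow for arbitrary rows as well, we suppose that the observed response $Y$ has conditional distribution function
$$H(\cdot|x)=(1-\varepsilon_0)H^c(\cdot|x)+\varepsilon_0Q_0(\cdot|x),\tag{1.3}$$
with $Q_0$ arbitrary. The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

Our conditions are stated in Section 2. The main ones are $\eta$-Hölder continuity in $x$ and positive lower bounds on $\chi(A(\cdot|x_0))$ and $\prod_j(1-\varepsilon_j(x_0))$. Under them, and for fixed $d$, we prove that the minimax sup-norm risk for $A(\cdot|x_0)$ is of order
$$r_n:=n^{-\eta/(2\eta+p)}+\varepsilon_0+\prod_{j=1}^d\varepsilon_j(x_0).\tag{1.4}$$
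Thus the cellwise proportions enter through their product, although the fraction of spoiled rows is of the order of their sum. If the outlier law is Hölder in $x$ and splits into two independent groups, the product disappears too. For $\varepsilon_0=0$ we then obtain the uncontaminated rate, even when most cells are outliers.

The same upper bounds hold for the margins. One coordinate alone cannot give this: its law is $(1-\varepsilon_j)F_j+\varepsilon_jQ_j$, which leaves $F_j$ uncertain to order $\varepsilon_j$. The margins are recovered from the dependence structure, which is itself unknown, infinite dimensional and possibly nonsmooth.

Estimation of $A$ with unknown margins and clean data is treated by Genest and Segers (2009). The divergence approach has been extended to censored data by Goegebeur, Guillou and Qin (2019). Alquier et al. (2023) give bounds for parametric copulas under rowwise contamination. For cellwise contamination, Loh and Tan (2018) obtain errors linear in $\varepsilon$ for covariance and precision matrices, and Ghosh, Agostinelli and Basu (2026) study divergence estimators in parametric models; see Hubert, Raymaekers and Rousseeuw (2026) for a review. Raymaekers and Rousseeuw (2023) observe that additional correlated variables can help to locate outlying cells. Hall and Zhou (2003) identify nonparametric mixtures from multivariate structure, but their components have independent coordinates. We know of no earlier result that identifies an extreme value copula and unrestricted margins from (1.2).

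Some of our tools are classical. Removing independent noise by cumulants goes back to Geary (1942), and the cumulant we use is the interaction function of Streitberg (1990). For the robustness of minimum distance estimators, see Donoho and Liu (1988). The main new ingredient is the stability inequality of Theorem 3.1.

Section 2 introduces the key statistic and treats known margins. Section 3 treats unknown margins, and Section 4 gives the matching lower bound. In Section 5 we allow dependent failures in the bivariate case, at small contamination levels. The proofs are in the Appendix.

## 2. Case of known margins

### 2.1. Construction of the estimator

Let $[d]:=\{1,\dots,d\}$. For a partition $\pi$ with $|\pi|$ blocks, put $\mu(\pi):=(-1)^{|\pi|-1}(|\pi|-1)!$. For a distribution function $H$ with margins $H_S$, $S\subset[d]$, define
$$T[H](y):=\sum_\pi\mu(\pi)\prod_{S\in\pi}H_S\big((y_j)_{j\in S}\big),$$
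where the sum runs over the partitions of $[d]$. This is the joint cumulant of the indicators $\mathbb 1_{\{Y_j\le y_j\}}$. For $d=2$, it equals $H-H_1H_2$.

**Lemma 2.1.** *In model (1.2), at each value of the covariate,*
$$T[H^c]=\prod_{j}(1-\varepsilon_j)\;T[G]+\prod_j\varepsilon_j\;T[Q].$$
*Moreover, $T[Q]=0$ if the coordinates of $O$ split into two nonempty independent groups.*

Fix $x_0$ and a radius $r_0>0$, and let $h:=r_0n^{-1/(2\eta+p)}$. Let $H_n$ be the empirical distribution function of those $Y_i$ for which $\|X_i-x_0\|\le h$, and any fixed distribution function if there are none. Our key statistic is
$$T_n:=T[H_n].$$

Fix $\kappa_0,\chi_0\in(0,1)$, and let $\mathcal A$ be the set of Pickands functions with $\chi(A)\ge\chi_0$. Write $G_{A,F}$ for the distribution function with copula $C_A$ and margins $F=(F_1,\dots,F_d)$. When the margins $F$ at $x_0$ are known, we let $(\widehat\kappa_n,\widehat A_n)$ minimize
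$$\big\|T_n-\kappa\,T[G_{A,F}]\big\|_\infty\tag{2.1}$$
over $[\kappa_0,1]\times\mathcal A$. Here and below, a minimizer means the first element of a fixed countable dense set that comes within $1/n$ of the infimum. This makes the estimators measurable.

### 2.2. Properties of $T_n$

In the following conditions, $x$ ranges over the ball $\|x-x_0\|\le r_0$, and $b,M>0$ and $\eta\in(0,1]$ are fixed.

**Assumption $(\mathcal D)$.** The covariate has a density $f$ with $b\le f(x)\le1/b$.

**Assumption $(\mathcal H)$.** The distances $\|A(\cdot|x)-A(\cdot|x_0)\|_\infty$ and $\|F_j(\cdot|x)-F_j(\cdot|x_0)\|_\infty$, $j\in[d]$, are at most $M\|x-x_0\|^\eta$.

**Assumption $(\mathcal E)$.** We have $|\varepsilon_j(x)-\varepsilon_j(x_0)|\le M\|x-x_0\|^\eta$ for $j\in[d]$, and $\kappa(x_0):=\prod_j(1-\varepsilon_j(x_0))\ge\kappa_0$.

**Assumption $(\mathcal T)$.** We have $\chi(A(\cdot|x_0))\ge\chi_0$.

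The laws $Q(\cdot|x)$ and $Q_0(\cdot|x)$ may depend on $x$ in any measurable way. The next condition is used only where it is mentioned.

**Assumption $(\mathcal Q)$.** We have $\|Q(\cdot|x)-Q(\cdot|x_0)\|_\infty\le M\|x-x_0\|^\eta$, and under $Q(\cdot|x_0)$ the coordinates split into two nonempty independent groups.

In all risk bounds, the constants $C$ and $c$ depend only on $d,p,\eta,b,M,r_0,\kappa_0,\chi_0$.

**Lemma 2.2.** *Under (1.1)–(1.3), $(\mathcal D)$, $(\mathcal H)$ and $(\mathcal E)$,*
$$\mathbb E\big\|T_n-\kappa(x_0)T[G(\cdot|x_0)]\big\|_\infty\le Cr_n.$$
*If $(\mathcal Q)$ also holds, the product in (1.4) can be omitted.*

### 2.3. Properties of $\widehat A_n$

For $z\in[0,\infty)^d$, let $z_S$ be $z$ with its coordinates outside $S$ set to zero. Define
$$\ell_\pi(z):=\sum_{S\in\pi}\ell(z_S),\qquad\Phi_\ell(z):=\sum_\pi\mu(\pi)e^{-\ell_\pi(z)}.$$
Then $T[G_{A,F}](y)=\Phi_\ell(z)$ with $z_j=-\log F_j(y_j)$.

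For later use we relax the normalization of $\ell$. Let $\mathcal L$ be the class of functions $\ell(z)=\mathbb E\max_jz_jW_j$ with $W_j\ge0$, $\mathbb EW_j\le2$ and $\mathbb E\min_jW_j\ge\chi_0/2$. Write $\|\cdot\|_\square$ for the supremum norm on $[0,1]^d$.

**Theorem 2.1.** *There is $L_0=L_0(d,\kappa_0,\chi_0)$ such that, for all $\kappa,\kappa'\in[\kappa_0,1]$ and $\ell,\ell'\in\mathcal L$,*
$$|\kappa-\kappa'|+\|\ell-\ell'\|_\square\le L_0\|\kappa\Phi_\ell-\kappa'\Phi_{\ell'}\|_\square.$$

**Theorem 2.2.** *Under (1.1)–(1.3), $(\mathcal D)$, $(\mathcal H)$, $(\mathcal E)$ and $(\mathcal T)$, we have $\mathbb E\|\widehat A_n-A(\cdot|x_0)\|_\infty\le Cr_n$.*

## 3. Case of unknown margins

The usual approach estimates the margins first and plugs them in. Here the empirical margins have a bias that can be of order $\varepsilon_j$, so we fit the margins and the dependence together.

Let $\Theta$ be the set of $\theta=(\kappa,A,F)$ with $\kappa\in[\kappa_0,1]$, $A\in\mathcal A$, and $F_1,\dots,F_d$ arbitrary continuous distribution functions. It is separable for the distance
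$$\mathrm d(\theta,\theta'):=|\kappa-\kappa'|+\|A-A'\|_\infty+\max_j\|F_j-F_j'\|_\infty.$$
The following inequality is the central result of the paper.

**Theorem 3.1.** *There is $L=L(d,\kappa_0,\chi_0)$ such that, for all $\theta,\theta'\in\Theta$,*
$$\mathrm d(\theta,\theta')\le L\,\big\|\kappa T[G_{A,F}]-\kappa'T[G_{A',F'}]\big\|_\infty.$$

The reason for identifiability is simple. When $y_2,\dots,y_d$ approach the upper endpoints of their margins, $T[G]$ becomes proportional to $F_1(y_1)$. This convergence can be arbitrarily slow, so it gives no rate by itself. The proof finds a level, bounded away from the endpoints, at which the remainders for $\theta$ and $\theta'$ differ by a small fraction of $\mathrm d(\theta,\theta')$, up to a term that raises the margins to a power. That term is handled by Theorem 2.1.

Since $\kappa_0$ and $\chi_0$ can be taken arbitrarily small, Lemma 2.1 gives the next statement.

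**Corollary 3.1.** *Consider the models (1.1)–(1.2) in which $\chi(A)>0$, every $\varepsilon_j<1$, and $O$ splits into two nonempty independent groups. Within this class, the law $H^c$ determines $A$, the margins $F_1,\dots,F_d$ and $\prod_j(1-\varepsilon_j)$.*

Let $(\check\kappa_n,\check A_n,\check F_n)$ minimize (2.1) over all of $\Theta$. It requires no knowledge of the contamination beyond the bound $\kappa_0$, and $\check A_n$ is always a valid Pickands function.

**Theorem 3.2.** *Under (1.1)–(1.3), $(\mathcal D)$, $(\mathcal H)$, $(\mathcal E)$ and $(\mathcal T)$, for all $n\ge1$,*
$$\mathbb E\Big[\|\check A_n-A(\cdot|x_0)\|_\infty+\max_j\|\check F_{n,j}-F_j(\cdot|x_0)\|_\infty\Big]\le C\Big(n^{-\eta/(2\eta+p)}+\varepsilon_0+\prod_{j=1}^d\varepsilon_j(x_0)\Big).$$
*If $(\mathcal Q)$ also holds, the product can be omitted.*

Without a covariate, the same proof gives $n^{-1/2}$ as the first term. The bound on the margins shows that an exceedance probability much larger than $r_n$ is estimated with small relative error. This remains true when that probability is much smaller than $\varepsilon_j$, so that nearly all observed exceedances may be outliers.

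The constant $L$ comes partly from compactness and is not explicit. We make no claim about its behavior as $d\to\infty$ or $\chi_0\to0$. We also provide neither a limit law nor an efficient algorithm for minimizing (2.1).

## 4. Optimality of the rate

The lower bound holds even if the margins and the contamination proportions are known.

**Theorem 4.1.** *Fix a density satisfying $(\mathcal D)$ and numbers $\varepsilon_0,\dots,\varepsilon_d\in[0,1)$ with $\prod_{j=1}^d(1-\varepsilon_j)\ge\kappa_0$. Let $\mathcal P$ be the set of models (1.1)–(1.3) with these constant proportions and uniform margins that satisfy $(\mathcal H)$ and $(\mathcal T)$. Then*
$$\inf_{\widetilde A_n}\sup_{\mathcal P}\mathbb E\|\widetilde A_n-A(\cdot|x_0)\|_\infty\ge c\,r_n,$$
*where the infimum is over all estimators. If $(\mathcal Q)$ is imposed, the bound holds with the product omitted.*

Assumption $(\mathcal T)$ cannot simply be dropped from Theorem 3.2. If the clean coordinates and the outlier coordinates are all independent, the margins are not identifiable. Also, suppose that the first two clean coordinates are independent of the others. The construction in Appendix A.6, applied to this pair, then gives a lower bound of order $\varepsilon_1\varepsilon_2$ in every dimension.

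## 5. Application to dependent failures

Let $d=2$, and keep (1.2), but allow $(B_1,B_2)$ to have any joint conditional law. If both cells fail with conditional probability at most $\varepsilon_0$, then (1.3) holds with $H^c$ replaced by
$$H^s=(1-\varepsilon_1-\varepsilon_2)G+\varepsilon_1Q_1F_2+\varepsilon_2F_1Q_2,\tag{5.1}$$
where $Q_1,Q_2$ are univariate distribution functions. The first simulation design of Escobar-Bach, Goegebeur and Guillou (2018), with outliers on the axes, has this form with $\varepsilon_0=0$.

Take $\kappa_0=1/2$ and $\varepsilon_*:=1/(4\max(L,1))$, with $L=L(2,1/2,\chi_0)$. Let $(\bar\kappa_n,\bar A_n,\bar F_n)$ minimize over $\Theta$ the criterion
$$\big\|T_n+(H_{n,1}-F_1)(H_{n,2}-F_2)-\kappa T[G_{A,F}]\big\|_\infty+\sum_{j=1}^2\big(\|H_{n,j}-F_j\|_\infty-\varepsilon_*\big)_+.\tag{5.2}$$

**Theorem 5.1.** *Consider (1.3) with $H^s$ in place of $H^c$, and assume $(\mathcal D)$, $(\mathcal H)$ and $(\mathcal T)$. Let $\varepsilon_j(x)\le\varepsilon_*$ and $Q_j(\cdot|x)$, $j=1,2$, depend on $x$ in any measurable way. Then*
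$$\mathbb E\Big[\|\bar A_n-A(\cdot|x_0)\|_\infty+\max_j\|\bar F_{n,j}-F_j(\cdot|x_0)\|_\infty\Big]\le C\big(n^{-\eta/(2\eta+p)}+\varepsilon_0\big).$$

This rate is optimal for $A$, by Theorem 4.1 with $\varepsilon_1=\varepsilon_2=0$. Below a fixed contamination level, therefore, only simultaneous failures cause bias. The level $\varepsilon_*$ does not depend on $n$, but it is not explicit, and we do not know whether this restriction is necessary.

## APPENDIX: PROOFS OF THE RESULTS

We use three elementary bounds throughout. The functional $T$ is bounded and Lipschitz in the supremum norm, with constants depending only on $d$. A copula is 1-Lipschitz in each argument. Finally, $\|C_A-C_{A'}\|_\infty\le d\|A-A'\|_\infty$, since $A,A'\ge1/d$.

In Appendices A.2–A.4, $C$ depends only on $d,\kappa_0,\chi_0$, and a subscript indicates further dependence.

### A.1. Proofs of Lemmas 2.1 and 2.2

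Integrating out the $B_j$ gives, for every $S$,
$$H^c_S=\mathbb E\prod_{j\in S}\Big\{(1-\varepsilon_j)\mathbb 1_{\{Y^\circ_j\le y_j\}}+\varepsilon_j\mathbb 1_{\{O_j\le y_j\}}\Big\}.$$
Hence $T[H^c]$ is the joint cumulant of the $d$ variables in braces. Joint cumulants are multilinear and additive over independent vectors, and they vanish when the variables split into two independent groups. This proves Lemma 2.1.

Let $m$ be the number of $X_i$ with $\|X_i-x_0\|\le h$. Let $\bar H$ and $\bar Q$ be the means of $H(\cdot|X)$ and $Q(\cdot|X)$ given $\|X-x_0\|\le h$. Given $m\ge1$, $H_n$ is the empirical distribution function of $m$ independent draws from $\bar H$. Its expected uniform error is at most $Cm^{-1/2}$ [van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1]. Since $m$ is binomial, $\mathbb E(m+1)^{-1}\le C/(nh^p)$. Thus
$$\mathbb E\|H_n-\bar H\|_\infty\le C(nh^p)^{-1/2}.$$

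Let $H^*$ be the law (1.2) built from $G(\cdot|x_0)$, the $\varepsilon_j(x_0)$ and $\bar Q$. Because $H^c$ is linear in $Q$, Assumptions $(\mathcal H)$ and $(\mathcal E)$ give $\|\bar H-H^*\|_\infty\le Ch^\eta+\varepsilon_0$. Lemma 2.2 follows by applying Lemma 2.1 to $H^*$. Under $(\mathcal Q)$, we have in addition $\|T[\bar Q]\|_\infty\le Ch^\eta$. ∎

### A.2. Proof of Theorem 2.1

We need a fact on exponential sums. The use of divided differences for this purpose is standard; see, for example, Batenkov and Yomdin (2014).

**Lemma A.1.** *Let $\nu$ be a signed measure supported on at most $m$ points of $[0,2d]$. For every $g\in C^m[0,2d]$,*
$$\Big|\int g\,d\nu\Big|\le C_m\|g\|_{C^m}\sup_{r\in[0,1]}\Big|\int e^{-rs}\,d\nu(s)\Big|.$$

*Proof.* Take distinct points $s_1,\dots,s_m$ containing the support. In terms of divided differences, $\int g\,d\nu=\sum_kc_k\,g[s_1,\dots,s_k]$, with $c_k$ independent of $g$. Each divided difference is at most $\|g\|_{C^m}$ in absolute value.

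Let $e_k(r)$ be the divided difference of $s\mapsto e^{-rs}$ at $s_1,\dots,s_k$. As an element of $C[0,1]$, it extends continuously to all $(s_1,\dots,s_m)\in[0,2d]^m$. It satisfies $e_k(r)\sim(-r)^{k-1}/(k-1)!$ as $r\to0$, so $e_1,\dots,e_m$ are always linearly independent. By compactness, $\max_k|c_k|\le C_m\|\sum_kc_ke_k\|_\infty$. ∎

Put
$$D:=\ell'-\ell,\qquad N:=|\kappa-\kappa'|+\|D\|_\square,\qquad\delta:=\|\kappa\Phi_\ell-\kappa'\Phi_{\ell'}\|_\square.$$
We say that $\pi$ splits a set $J$ if no block of $\pi$ contains $J$. If $\pi$ splits $J$ and $z_j\ge a$ for $j\in J$, then
$$\ell_\pi(z)\ge\ell(z_J)+\mathbb E\min_{j\in J}z_jW_j\ge\ell(z_J)+a\chi_0/2.\tag{A.1}$$

Taking $J=[d]$ and $z\in(0,1]^d$, we see that the exponential sum $r\mapsto\kappa\Phi_\ell(rz)$ has smallest exponent $\ell(z)$, with coefficient $\kappa$. Thus $\delta=0$ implies $N=0$. The class $\mathcal L$ is compact for $\|\cdot\|_\square$, since its members are represented by a weakly compact set of measures on the simplex. Hence $N\to0$ uniformly as $\delta\to0$. As $N$ is bounded, we may assume that it is below any prescribed positive constant.

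Fix $0<\gamma\le\chi_0/(32d)$, $a\in(0,1]$ and a nonempty $J$. Consider $z$ with
$$z_j\in[a,1]\quad(j\in J),\qquad z_j\in[0,\gamma a]\quad(j\notin J).\tag{A.2}$$
Let $w:=a\chi_0/2$ and assume $dN\le w/8$. If $\pi$ does not split $J$, both $\ell_\pi(z)$ and $\ell'_\pi(z)$ are at most $\ell(z_J)+w/4$. Otherwise, by (A.1), both are at least $\ell(z_J)+3w/4$.

Choose a smooth function $g_0$ equal to one below the first level and to zero above the second, with derivatives bounded in terms of $w$. Apply Lemma A.1 to $\kappa\Phi_\ell(rz)-\kappa'\Phi_{\ell'}(rz)$. The choice $g=g_0$, $J=[d]$, $a=1$ gives $|\kappa-\kappa'|\le C\delta$. The choice $g(s)=sg_0(s)$ then gives
$$\Big|\sum_{\pi\text{ not splitting }J}\mu(\pi)\sum_{S\in\pi}D(z_S)\Big|\le C_a\delta.$$

By homogeneity, $|D(z_S)|\le\gamma N$ when $S$ is disjoint from $J$. For $S\supset J$, the coefficient of $D(z_S)$ is $\sum_{\pi'}(-1)^{|\pi'|}|\pi'|!=(-1)^{d-|S|}$, where $\pi'$ runs over the partitions of $[d]\setminus S$. Therefore
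$$\Big|\sum_{S\supset J}(-1)^{d-|S|}D(z_S)\Big|\le C_a\delta+C\gamma N.\tag{A.3}$$

For $I\subset[d]\setminus J$, let $z^I$ be $z$ with the coordinates in $I$ raised to $\gamma a$. Add the sums in (A.3) at the points $z^I$, with signs $(-1)^{|I|}$. The terms with $S\ne[d]$ cancel, so
$$|D(z)|\le\sum_{I\ne\emptyset}|D(z^I)|+C_a\delta+C\gamma N.\tag{A.4}$$

Let $N_k$ be the supremum of $|D|$ over the points of $[0,1]^d$ having at least $k$ coordinates of size at least $\gamma^{k-1}$, and put $N_{d+1}:=0$. Given such a point, let $J$ consist of $k$ of these coordinates. If another coordinate is at least $\gamma^k$, then $|D(z)|\le N_{k+1}$. Otherwise (A.2) holds with $a=\gamma^{k-1}$, and (A.4) applies. Hence
$$N_k\le2^dN_{k+1}+C_\gamma\delta+C\gamma N,\qquad k=1,\dots,d.$$
By homogeneity, $N_1=\|D\|_\square$. Thus $N\le C_\gamma\delta+C\gamma N$, and a small fixed $\gamma$ gives the result. ∎

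### A.3. Preliminary results for Theorem 3.1

Let $A\in\mathcal A$, so that $\mathbb EW_j=1$. Define
$$R_S(z):=\mathbb E\min_{j\in S}z_jW_j,\qquad R:=R_{[d]},\qquad\rho(z):=(R_S(z))_{|S|\ge2}.$$
Each $R_S$ is concave, nondecreasing, homogeneous of degree one and 1-Lipschitz in each coordinate. Moreover,
$$\chi_0\min_{j\in S}z_j\le R_S(z)\le\min_{j\in S}z_j.$$

By inclusion–exclusion, $\ell(z_S)=\sum_{\emptyset\ne S'\subset S}(-1)^{|S'|-1}R_{S'}(z)$. The same formula holds with the roles of $\ell$ and $R$ exchanged. Substitute the first formula in $\Phi_\ell$, write $\exp\{(-1)^{|S|}\rho_S\}=1+m_S$, and expand the products. The sum of $\mu(\pi)$ over the partitions coarser than or equal to a given one is zero, unless the given partition has a single block. We obtain the Mayer expansion
$$(-1)^d\Phi_\ell(z)=e^{-\sum_jz_j}\Psi(\rho(z)),\qquad\Psi(\rho):=(-1)^d\sum_{\mathcal S}\prod_{S\in\mathcal S}m_S.\tag{A.5}$$
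Here $\mathcal S$ runs over the families of sets of size at least two that form a connected hypergraph on $[d]$.

The only such family with one member is $\{[d]\}$. Hence $\Psi$ is entire and
$$\Psi(\rho)=\rho_{[d]}+\Psi_2(\rho)+O(|\rho|^3),$$
where $\Psi_2$ is a quadratic form and $|\cdot|$ is the maximum norm. We record two consequences.

First, fix $z_1\in(0,\infty)$ and let $v=(z_2,\dots,z_d)\to0$ with positive coordinates. Put $R_\infty(v):=\mathbb E[\min_{j\ge2}z_jW_j;\,W_1>0]$, which is at least $\chi_0\min v$. Then
$$(-1)^d\Phi_\ell(z_1,v)=R_\infty(v)\{e^{-z_1}+o(1)\}.\tag{A.6}$$
Indeed, let $z_k=\min v$, $k\ge2$. Every connected family has a member containing $k$, so $\Psi(\rho(z))-R(z)=O(z_k\max v)$. Also,
$$0\le R_\infty(v)-R(z)\le z_k\,\mathbb E[W_k;\,0<z_1W_1<z_kW_k]=o(z_k).$$

Second, fix $c>0$. On the convex set $\{\rho\ge0:\rho_{[d]}\ge c|\rho|>0\}$, near the origin,
$$\log\Psi(\rho)=\log\rho_{[d]}+P_1(\rho)+P_2(\rho),\qquad|\nabla P_1|\le C_c,\quad|\nabla P_2(\rho)|\le C_c|\rho|,\tag{A.7}$$
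where $P_1:=\Psi_2/\rho_{[d]}$ is homogeneous of degree one.

The next lemma selects scales at which $R$ hardly depends on some of its arguments.

**Lemma A.2.** *Let $V_1,V_2\ge0$ with $\mathbb EV_1\le1$. Let $a\ge1$ and $0<\lambda_1<\lambda_2$. For some $\lambda\in[\lambda_1,\lambda_2]$,*
$$\mathbb E[\min(V_1,\lambda V_2);\,\lambda V_2<aV_1]\le\frac{1+\log a}{\log(\lambda_2/\lambda_1)}.$$

*Proof.* By Fubini's theorem, the integral of the left-hand side against $d\lambda/\lambda$ over $(0,\infty)$ equals $(1+\log a)\mathbb E[V_1;V_2>0]$. ∎

We use the lemma as follows. For an event $E$, write $R=I+J$, where $J(z):=\mathbb E[\min_jz_jW_j;E]$. By monotonicity and homogeneity, $\log I$ and $\log J$ are 1-Lipschitz functions of $(\log z_j)_j$, unless $I$ or $J$ vanishes identically. Differentiating $\log(1+J/I)$ shows that, on any box in $(0,\infty)^d$ and for $\omega<1$,
$$J\le\omega R\quad\Longrightarrow\quad\log R-\log I\ \text{ is $2\omega$-Lipschitz in }(\log z_j)_j.\tag{A.8}$$

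### A.4. Proof of Theorem 3.1

Put $\delta:=\|\kappa T[G_{A,F}]-\kappa'T[G_{A',F'}]\|_\infty$. Primes refer to $\theta'$. Arguments given for the first coordinate apply to every coordinate.

**Step 1: $\mathrm d(\theta,\theta')\to0$ uniformly as $\delta\to0$.**

The points $(F_j(y),F'_j(y))$, $y\in[-\infty,\infty]$, form a curve $\Gamma_j$ from $(0,0)$ to $(1,1)$. Both coordinates are nondecreasing 1-Lipschitz functions of their sum. The set of such curves is compact, and so is $[\kappa_0,1]\times\mathcal A$. It therefore suffices to consider curves of this kind for which
$$\kappa T[C_A](u)=\kappa'T[C_{A'}](u')\quad\text{whenever }(u_j,u'_j)\in\Gamma_j\text{ for all }j,\tag{A.9}$$
and to prove that each $\Gamma_j$ is the diagonal. Theorem 2.1 then gives $\kappa=\kappa'$ and $A=A'$.

Suppose that $(1,a)\in\Gamma_1$ with $a<1$. By monotonicity we may take $a>0$. At this point the left-hand side of (A.9) vanishes, being a joint cumulant with a constant entry. By (A.6), the right-hand side is nonzero when $u'_2,\dots,u'_d$ are slightly below one. This is a contradiction. By symmetry, $u_j=1$ if and only if $u'_j=1$ on each curve.

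Now let $(u_j,u'_j)$ approach $(1,1)$ along $\Gamma_j$ for $j\ge2$, and let $v,v'$ be the corresponding vectors of negative logarithms. For any $(u_1,u'_1)\in\Gamma_1\setminus\{(1,1)\}$, (A.6) gives
$$\kappa R_\infty(v)\{u_1+o(1)\}=\kappa'R'_\infty(v')\{u'_1+o(1)\}.$$
This includes the case of a zero coordinate, where the cumulant vanishes. Taking a point with positive coordinates shows that $\kappa R_\infty(v)/\{\kappa'R'_\infty(v')\}$ has a limit $c\in(0,\infty)$. Hence $u'_1=cu_1$ along the curve, and letting $u_1\to1$ gives $c=1$.

**Notation for the remaining steps.**

For $z\in(0,1]$, choose any $y_j(z)$ with $F_j(y_j(z))=e^{-z}$. Set
$$g_j(z):=-\log F'_j(y_j(z)),\qquad\varphi_j(z):=g_j(z)-z,\qquad\xi_j(z):=\log\{g_j(z)/z\}.$$
For a vector $z\in(0,1]^d$, write $g(z):=(g_j(z_j))_j$. Then
$$|\kappa\Phi_\ell(z)-\kappa'\Phi_{\ell'}(g(z))|\le\delta.\tag{A.10}$$
Let
$$N:=|\kappa-\kappa'|+\|\ell-\ell'\|_\square+\max_j\sup_{0<z\le1}|\varphi_j(z)|.$$

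Since $\mathrm d\le3$, Step 1 allows us to assume that $\delta$ and $N$ are below any prescribed positive constant. That constant may depend on a small number $\sigma>0$, which is fixed in Step 5. The constants $C$ do not depend on $\sigma$. Inclusion–exclusion and homogeneity give
$$|\rho'(z)-\rho(z)|\le CN|z|,\qquad|\rho'(g(z))-\rho(z)|\le CN.\tag{A.11}$$

**Step 2: the upper tails.** We show that
$$\sup_{0<z\le\sigma}|\varphi_j(z)|\le C(\delta+\sqrt\sigma N).\tag{A.12}$$

Assume $N\le\sigma$. Let $s:=\sqrt\sigma$ and $z=(z_1,s,\dots,s)$ with $z_1\le\sigma$. The function $(z,\rho)\mapsto e^{-\sum z_j}\Psi(\rho)-\rho_{[d]}$ vanishes to second order at the origin. It is therefore $Cs$-Lipschitz on $\{|z|,|\rho|\le2s\}$. By (A.5), (A.10) and (A.11),
$$|R'(g(z))-R'(z)|\le C(\delta+sN).$$

Replacing $g_j(s)$ by $s$ for $j\ge2$ multiplies $R'(g(z))$ by $1+O(N/s)$. Since $R'(g(z))\le2\sigma$, this changes it by $O(sN)$. Finally, by concavity, the slope of $a\mapsto R'(a,s,\dots,s)$ on $[0,2\sigma]$ is at least $(\chi_0s-2\sigma)/s\ge\chi_0/2$. This proves (A.12).

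**Step 3: relative increments.** Let $\zeta\in(0,1)$ and assume $N\le\zeta/4$, so that $e^{\xi_j}\in[1/2,2]$ on $[\zeta/2,1]$. We show that
$$U:=\max_j\ \sup_{t\in[\zeta,1],\ q\in[1/2,1]}|\xi_j(t)-\xi_j(qt)|\le CN+C_\zeta\delta.\tag{A.13}$$
The point is that the coefficient of $N$ does not depend on $\zeta$.

Apply Lemma A.2 with $V_1=W'_1$, $V_2=\min_{j\ge2}W'_j$ and $a=4$. There are $\Lambda=\Lambda(\chi_0)$ and $\lambda\in[1,\Lambda]$ for which the expectation in that lemma is at most $\chi_0/32$. Decompose $R'=I+J$ using $E=\{\lambda V_2<4V_1\}$. Consider the box of points $(a_1,\lambda a_2,\dots,\lambda a_d)$ with all $a_j\in[1/2,2]$. On this box, $I$ is proportional to $a_1$, $J\le\chi_0/16$ and $R'\ge\chi_0/2$. By (A.8), $\log R'-\log a_1$ is $1/4$-Lipschitz in $(\log a_j)_j$.

Take $z=t(1,\lambda,\dots,\lambda)$ with $\zeta/2\le t\le t_0$, where $t_0\le1/\Lambda$ is a small constant independent of $\zeta$. Then (A.7) applies with $c=\chi_0/(4\Lambda)$. Both terms in (A.10) have sign $(-1)^d$ and absolute value at least $t/C$. Taking logarithms and using (A.11) and homogeneity, we get
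$$\Big|\log R'\big(e^{\xi_1(t)},\lambda e^{\xi_2(\lambda t)},\dots,\lambda e^{\xi_d(\lambda t)}\big)-\log R(1,\lambda,\dots,\lambda)\Big|\le CN+C_\zeta\delta.$$
Comparing this at $t$ and $qt$ gives, for $\zeta\le t\le t_0$,
$$|\xi_1(t)-\xi_1(qt)|\le U/4+CN+C_\zeta\delta.$$
For $t>t_0$, the left-hand side is at most $CN$ by the definition of $N$. Thus $U\le U/4+CN+C_\zeta\delta$. Since $U$ is finite, (A.13) follows.

**Step 4: each $\varphi_j$ is nearly linear.** Write $a\approx a'$ when $|a-a'|\le C\sqrt\sigma N+C_\sigma\delta$. We show that
$$\varphi_1(r)\approx r\varphi_1(1),\qquad0<r\le1.\tag{A.14}$$

Apply Lemma A.2 with $V_1=\min_{j\ge2}W'_j$, $V_2=W'_1$, $a=4/\sigma$ and $\lambda=1/\tau$. There are $\tau_\sigma>0$, depending only on $\sigma$ and $\chi_0$, and $\tau\in[\tau_\sigma,\sigma^3]$ for which the expectation is at most $\chi_0\sigma/4$. Decompose $R'=I+J$ using $E=\{W'_1<4\tau V_1/\sigma\}$. On the box
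$$\mathcal B:=[\sigma/2,2]\times[\tau/2,2\tau]^{d-1},$$
the function $I$ does not depend on its first argument, $J\le\chi_0\sigma\tau/2$ and $R'\ge\chi_0\tau/2$. Thus (A.8) holds on $\mathcal B$ with $\omega=\sigma$.

We compare the two rays
$$z=r(s,\tau,\dots,\tau),\qquad s\in\{\sigma,1\},\quad r\in[\sigma,1].$$
Use Step 3 with $\zeta=\sigma\tau_\sigma$. Then $w_s(r):=g(z)/r$ belongs to $\mathcal B$. The vectors $\rho(z)$, $\rho'(z)$ and $\rho'(g(z))$ have norm at most $2\tau$, and (A.7) applies to them with $c=\chi_0/4$. Taking logarithms in (A.10) gives
$$\sum_j\varphi_j(z_j)\approx\log\frac{\kappa'R'(w_s(r))}{\kappa R(s,\tau,\dots,\tau)}+\sum_{k=1}^2\big\{P_k(\rho'(g(z)))-P_k(\rho(z))\big\}.\tag{A.15}$$
We examine the terms in turn.

(i) For $j\ge2$, (A.12) gives $\varphi_j(r\tau)\approx0$.

(ii) By (A.7) and (A.11), the term with $k=2$ is $O(\tau N)$, hence $\approx0$.

(iii) We have $|\xi_1(rs)|\le2N/\sigma^2$ and $\tau\le\sigma^3$. Changing one coordinate at a time gives
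$$|\rho'(g(z))-\rho'(z)|\le C\tau|\xi_1(rs)|+\sum_{j\ge2}|\varphi_j(r\tau)|\approx0.$$
So the term with $k=1$ is $\approx P_1(\rho'(z))-P_1(\rho(z))$. By homogeneity this equals $\beta_sr$, with $\beta_s$ independent of $r$.

(iv) By (A.13), the logarithm of each coordinate of $w_s(r)$ oscillates by at most $C\log(1/\sigma)(N+C_\sigma\delta)$ over $r\in[\sigma,1]$. By (A.8), and since $\sigma\log(1/\sigma)\le C\sqrt\sigma$, the difference $\log R'(w_s(r))-\log I(w_s(r))$ is $\approx$ its value at $r=1$. Moreover, $i(r):=\log I(w_s(r))$ is the same for both values of $s$.

Consequently, (A.15) becomes
$$\varphi_1(rs)\approx i(r)+\alpha_s+\beta_sr,$$
with $\alpha_s$ independent of $r$. For $s=\sigma$, the left-hand side is $\approx0$ by (A.12). Subtracting the two relations shows that $\varphi_1$ is $\approx$ an affine function on $[\sigma,1]$. Since $\varphi_1(\sigma)\approx0$ and $|\varphi_1(1)|\le N$,
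$$\varphi_1(r)\approx\frac{r-\sigma}{1-\sigma}\varphi_1(1)\approx r\varphi_1(1),\qquad\sigma\le r\le1.$$
For $r\le\sigma$, both sides of (A.14) are $\approx0$. This proves (A.14).

**Step 5: $N\le C\delta$.**

Put $\lambda_j:=g_j(1)\in[1/2,2]$ and $\ell''(z):=\ell'(\lambda_1z_1,\dots,\lambda_dz_d)$. Then $\ell''\in\mathcal L$. By (A.14), $g_j(z)\approx\lambda_jz$ on $(0,1]$. Since $\Phi_{\ell'}$ is Lipschitz, (A.10) gives $\|\kappa\Phi_\ell-\kappa'\Phi_{\ell''}\|_\square\approx0$. By Theorem 2.1,
$$|\kappa-\kappa'|+\|\ell-\ell''\|_\square\approx0.$$
Evaluation at the unit vectors gives $\lambda_j\approx1$. Hence $\|\ell-\ell'\|_\square\approx0$ and $\varphi_j\approx0$, that is,
$$N\le C\sqrt\sigma N+C_\sigma\delta.$$
Now fix $\sigma$ so small that $C\sqrt\sigma\le1/2$. This gives $N\le C\delta$.

**Step 6: the whole margins.**

The choice of $y_1(z)$ was arbitrary, so Step 5 gives $|F_1(y)-F'_1(y)|\le C\delta$ whenever $e^{-1}\le F_1(y)<1$. By monotonicity, the bound also holds when $F_1(y)=1$.

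Suppose that $F_1(y)<e^{-1}$. For small $N$, both $F_1(y)$ and $F'_1(y)$ lie in $[0,u_0]$, where $u_0:=e^{-1+\chi_0/4}$. For a constant $\tau\le\chi_0/4$, define
$$\psi(u):=(-1)^dT[C_A](u,e^{-\tau},\dots,e^{-\tau}).$$
Let $z=(-\log u,\tau,\dots,\tau)$ with $0<u\le u_0$. For $|S|\ge2$, concavity gives $\partial_1R_S\le R_S/z_1\le2\tau$. Thus, by (A.5), almost everywhere,
$$\frac{d\psi}{du}=e^{-(d-1)\tau}\{R-\partial_1R+O(\tau^2)\}.$$

Concavity also gives $(z_1-\tau)\partial_1R\le R-\chi_0\tau$. Since $z_1-\tau\ge1-\chi_0/2$ and $R\le\tau$, it follows that $R-\partial_1R\ge\chi_0\tau/2$. For a small fixed $\tau$, the slope of $\psi$ on $[0,u_0]$ is therefore at least $1/C$.

The definition of $\delta$, used at $(y,y_2(\tau),\dots,y_d(\tau))$, gives
$$|\psi(F_1(y))-\psi(F'_1(y))|\le C(\delta+N).$$
Hence $|F_1(y)-F'_1(y)|\le C\delta$. Since $\|A-A'\|_\infty\le\|\ell-\ell'\|_\square$, the theorem follows. ∎

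### A.5. Proofs of Theorems 2.2 and 3.2

Let $\theta=(\kappa,A,F)\in\Theta$ be the true parameter at $x_0$. By the definition of the estimator,
$$\|\check\kappa_nT[G_{\check A_n,\check F_n}]-\kappa T[G_{A,F}]\|_\infty\le2\|T_n-\kappa T[G_{A,F}]\|_\infty+1/n.$$
Theorem 3.2 now follows from Theorem 3.1 and Lemma 2.2. With known margins, the same argument applies with Theorem 2.1 in place of Theorem 3.1. ∎

### A.6. Proof of Theorem 4.1

We use the Marshall–Olkin family
$$\ell_\beta(z):=\beta\max_jz_j+(1-\beta)\sum_jz_j,$$
with $\beta$ in a compact subinterval of $(\chi_0,1)$ centered at some $\beta_0$. Here $\chi(A_\beta)=\beta$ and $\|A_\beta-A_{\beta'}\|_\infty=(1-1/d)|\beta-\beta'|$.

The copula is the law of $(e^{-\min(E_0,E_j)})_{j\in[d]}$, for independent exponential variables $E_0,\dots,E_d$ with rates $\beta,1-\beta,\dots,1-\beta$. The Hellinger and total variation distances between two members are therefore at most $C|\beta-\beta'|$. We bound the risk below by each term of $r_n$ separately.

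*The sampling term.* Compare $\beta(x)=\beta_0$ with $\beta(x)=\beta_0+c(h^\eta-\|x-x_0\|^\eta)_+$, using the same point masses for $Q$ and $Q_0$ in both models. For small $c$, both satisfy the assumptions, including $(\mathcal Q)$. Contamination acts as a Markov kernel, so the squared Hellinger distance between the samples is at most $Cc^2nh^{2\eta+p}\le1/2$. Le Cam's two-point method [Tsybakov (2009), Theorem 2.2] gives a risk of order at least $h^\eta$.

*The rowwise term.* This is the usual modulus argument; see Chen, Gao and Ren (2018). Let $\varepsilon_0>0$, and take constant parameters $\beta_0$ and $\beta_0+c\varepsilon_0$ with the same point mass $Q$. For small $c$, the positive and negative parts of $(1-\varepsilon_0)(H^{c\prime}-H^c)$ have a common mass of at most $\varepsilon_0$. Add the same measure to both to bring their mass to $\varepsilon_0$, and use the results as $\varepsilon_0Q_0$ and $\varepsilon_0Q'_0$. The two laws (1.3) then coincide.

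*The cellwise term.* Suppose that $\Pi:=\prod_{j=1}^d\varepsilon_j>0$. Let $G,G'$ be the copulas with constant parameters $\beta_0$ and $\beta_0+c\Pi$, viewed as measures. The measure $|G-G'|$ has mass $v\le Cc\Pi$. We construct $Q,Q'$ for which $H^c=H^{c\prime}$.

For a signed measure $P$ of mass one and a nonempty $S$, put
$$T_S[P]:=\sum_\pi\mu(\pi)\bigotimes_{S'\in\pi}P_{S'},$$
where $\pi$ runs over the partitions of $S$. The moment–cumulant formula states that $P=\sum_\pi\bigotimes_{S\in\pi}T_S[P]$, with $\pi$ now partitioning $[d]$. If $|S|\ge2$, integrating out any one coordinate of $T_S[P]$ gives zero.

Let $\nu:=(G+G'+|G-G'|/v)/3$, a probability measure. Let $\nu_S^*$ be the average of $\bigotimes_{S'\in\pi}\nu_{S'}$ over the partitions $\pi$ of $S$, and take $Q:=\nu^*_{[d]}$. Then $Q_S\le C\nu_S^*$, and a product of such averages over disjoint sets is at most $C$ times the average for their union. We also have $G_S,G'_S\le3\nu_S$ and $|G_S-G'_S|\le3v\nu_S$. Consequently,
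$$|T_S[Q]|\le C\nu_S^*,\qquad|T_S[G]-T_S[G']|\le Cv\,\nu^*_S.$$

Define
$$t_S:=T_S[Q]+\prod_{j\in S}\frac{1-\varepsilon_j}{\varepsilon_j}\,\big(T_S[G]-T_S[G']\big),\qquad Q':=\sum_\pi\bigotimes_{S\in\pi}t_S.$$
Each $t_{\{j\}}$ has mass one, and for $|S|\ge2$ integrating out any coordinate of $t_S$ gives zero. So $Q'$ has mass one, and its margins are given by the same partition formula. Möbius inversion yields $T_S[Q']=t_S$.

Moreover, $|t_S-T_S[Q]|\le C(v/\Pi)\nu_S^*$. Hence $|Q'-Q|\le Q$ when $c$ is small, and $Q'$ is a probability measure. Lemma 2.1, applied to each subvector, gives $T_S[H^c]=T_S[H^{c\prime}]$ for all $S$. Thus $H^c=H^{c\prime}$. With a common $Q_0$, the data have the same law in both models, while the Pickands functions differ by a constant multiple of $\Pi$. ∎

### A.7. Proof of Theorem 5.1

Let $G$, $A$ and $F$ be the true quantities at $x_0$. Let $H^*$ be the law (5.1) built from $G$ and the means of $\varepsilon_j(X)$ and $\varepsilon_j(X)Q_j(\cdot|X)$ given $\|X-x_0\|\le h$. Since (5.1) is affine in these quantities, the argument of Appendix A.1 shows that $a_n:=\|H_n-H^*\|_\infty$ satisfies
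$$\mathbb Ea_n\le C\big(n^{-\eta/(2\eta+p)}+\varepsilon_0\big).$$

Let $\kappa\ge1/2$ be the weight of $G$ in $H^*$, and put $\theta=(\kappa,A,F)$. Direct expansion gives
$$T[H^*]+(H_1^*-F_1)(H^*_2-F_2)=\kappa T[G],\qquad\|H^*_j-F_j\|_\infty\le\varepsilon_*.$$
The criterion (5.2) is therefore at most $b_n:=Ca_n+1/n$, both at $\theta$ and at its minimizer $\bar\theta_n$. Comparing the two expressions inside the first norm of (5.2), we obtain
$$\|\bar\kappa_nT[G_{\bar A_n,\bar F_n}]-\kappa T[G]\|_\infty\le2b_n+2(\varepsilon_*+b_n)\max_j\|\bar F_{n,j}-F_j\|_\infty\le4b_n+2\varepsilon_*\mathrm d(\bar\theta_n,\theta).$$
Theorem 3.1 and $2L\varepsilon_*\le1/2$ give $\mathrm d(\bar\theta_n,\theta)\le8Lb_n$. Taking expectations completes the proof. ∎

## REFERENCES

ALQALLAF, F., VAN AELST, S., YOHAI, V. J. and ZAMAR, R. H. (2009). Propagation of outliers in multivariate data. *Ann. Statist.* **37** 311–331.

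ALQUIER, P., CHÉRIEF-ABDELLATIF, B.-E., DERUMIGNY, A. and FERMANIAN, J.-D. (2023). Estimation of copulas via maximum mean discrepancy. *J. Amer. Statist. Assoc.* **118** 1997–2012.

BATENKOV, D. and YOMDIN, Y. (2014). Geometry and singularities of the Prony mapping. *J. Singul.* **10** 1–25.

CHEN, M., GAO, C. and REN, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

DONOHO, D. L. and LIU, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16** 552–586.

ESCOBAR-BACH, M., GOEGEBEUR, Y. and GUILLOU, A. (2018). Local robust estimation of the Pickands dependence function. *Ann. Statist.* **46** 2806–2843.

GEARY, R. C. (1942). Inherent relations between random variables. *Proc. Roy. Irish Acad. Sect. A* **47** 63–76.

GENEST, C. and SEGERS, J. (2009). Rank-based inference for bivariate extreme-value copulas. *Ann. Statist.* **37** 2990–3022.

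GHOSH, A., AGOSTINELLI, C. and BASU, A. (2026). A composite divergence approach to robust multivariate estimation under cellwise and casewise contamination. Available at arXiv:2608.18914.

GOEGEBEUR, Y., GUILLOU, A. and QIN, J. (2019). Robust estimation of the Pickands dependence function under random right censoring. *Insurance Math. Econom.* **87** 101–114.

GUDENDORF, G. and SEGERS, J. (2010). Extreme-value copulas. In *Copula Theory and Its Applications* 127–145. Springer, Berlin.

HALL, P. and ZHOU, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* **31** 201–224.

HUBERT, M., RAYMAEKERS, J. and ROUSSEEUW, P. J. (2026). Cellwise outliers. Available at arXiv:2604.14182.

LOH, P.-L. and TAN, X. L. (2018). High-dimensional robust precision matrix estimation: Cellwise corruption under ε-contamination. *Electron. J. Stat.* **12** 1429–1467.

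PICKANDS, J. III (1981). Multivariate extreme value distributions. *Bull. Inst. Internat. Statist.* **49** 859–878.

RAYMAEKERS, J. and ROUSSEEUW, P. J. (2023). Challenges of cellwise outliers. Available at arXiv:2302.02156.

STREITBERG, B. (1990). Lancaster interactions revisited. *Ann. Statist.* **18** 1878–1885.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
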